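\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The Maximum Virtual Backlog of Independent Packet Flows:\\ How Small Can It Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum-(virtual)-backlog-centric (m.b.c) stochastic arrival curve bounds the largest backlog that a flow ever builds in a virtual queue. We ask how small this backlog can be for an aggregate whose sources time their packets as they please, but independently of one another. Each source has a fixed packet size and a constant mean rate. For a queue served at the total mean rate, and for every horizon $T\le\infty$ no shorter than the longest mean packet spacing, we determine the least expected maximum backlog up to absolute constants. It is governed by the near-coincidences among subset sums of the packet rates. Periodic flows with random phases attain it, and for these we also determine the order of the whole upper tail. Three cases with $N$ flows of unit packets are worked out. Rates drawn uniformly from a band of width $\Delta$ give $\sqrt{N\min\{N,\log(2+\Delta T)\}}$ on average. At load $1/(1+\eta)$, with $\eta\le1/N$ and $N$ large, the all-time optimum for the worst rates in $[1,2]$ has order $\sqrt{N\min\{N,\log(1/\eta)\}}$. Periodic flows with periods $1,\dots,N$ give $(N/\log N)\log_3N\,\log_4N\cdots$ over an infinite horizon, where $\log_j$ is the iterated logarithm, and no choice of phases lowers this order.
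\end{abstract}

\section{Introduction}

Control and automation traffic often needs a guarantee that holds throughout the life of a system. The m.b.c stochastic arrival curve of Jiang \cite{Jiang} expresses such a guarantee. It bounds the distribution of the maximum virtual backlog, and it is the traffic model on which the five basic properties of the calculus in \cite{Jiang} are built.

The model is demanding. Ciucu and Schmitt \cite{CS} showed that for stationary ergodic traffic its violation probability is zero or one, and concluded that it gives no multiplexing gain there. Tabatabaee, Bouillard and Le Boudec \cite{TBL} observed that independent periodic flows can have a non-ergodic aggregate, and obtained a gain for flows that share a period. So some independent flows gain and others do not. This suggests a question that, to our knowledge, has not been asked:
\begin{quote}
\emph{Given the packet sizes and mean rates of $N$ sources, what is the best m.b.c stochastic arrival curve that their aggregate can have if the sources are independent?}
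\end{quote}
A central scheduler can interleave all packets so that the virtual backlog never exceeds the largest packet size. The question is therefore what the absence of coordination costs.

We answer it, up to absolute constants, for curves whose rate is the total mean rate. Let flow $i$ have packet size $\ell_i$ and mean packet rate $\lambda_i$. For a set $G$ of flows, let $d_T(G)$ be the largest number of flows in $G$ whose packet rates have all their subset sums at least $1/T$ apart (distinct, if $T=\infty$). The answer is
\begin{equation}\label{e_pi}
\Pi_T=\min_{\mathcal P}\ \sum_{G\in\mathcal P}\Big(d_T(G)\sum_{i\in G}\ell_i^2\Big)^{1/2},
\end{equation}
where $\mathcal P$ runs over the partitions of the set of flows. We assume $T\ge\max_i1/\lambda_i$.

First, we show that periodic flows with independent uniform phases have expected maximum backlog of order $\Pi_T$ on $[0,T]$, for arbitrary periods and packet sizes (Theorems \ref{t_up} and \ref{t_low}). We also find the order of the optimal burst for every violation probability below an absolute constant (Theorem \ref{t_tail}). When all periods are different, the best earlier bound that we know \cite{TBL} reduces to the deterministic one, $\sum_i\ell_i$.

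Second, we show that no independent flows with the same packet sizes and constant mean rates do better in expectation, beyond a constant factor (Theorem \ref{t_all}).

Third, we evaluate the result for clocks with frequency errors, for a link with a little spare capacity, and for the periods $1,\dots,N$ (Theorems \ref{t_drift}--\ref{t_harm}). In the last case, even centrally chosen phases gain only a constant factor over random ones.

Section \ref{s_2} gives the model and some tools. Section \ref{s_3} proves the upper bound and Section \ref{s_4} the lower bounds. Section \ref{s_5} treats the three cases and compares with earlier work, and Section \ref{s_6} concludes.

\section{Network Model and Preliminaries}\label{s_2}

\subsection{Network Model and Notation}

Time is continuous. The flows are indexed by $I=\{1,\dots,N\}$, and $A_i(t)$ is the traffic of flow $i$ in $(0,t]$. We write $A=\sum_iA_i$ and $A(u,s)=A(s)-A(u)$.

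\begin{definition}
A \emph{packet flow} with packet size $\ell_i>0$ and packet rate $\lambda_i>0$ is a process $A_i=\ell_in_i$, where $n_i$ is nondecreasing, right-continuous and integer-valued, $n_i(0)=0$, and $En_i(t)=\lambda_it$ for all $t\ge0$. A \emph{periodic flow} with phase $\phi_i\in[0,1)$ is $A_i(t)=\ell_i\lfloor\lambda_it+\phi_i\rfloor$. Periodic flows have \emph{random phases} if the $\phi_i$ are independent and uniform.
\end{definition}

Every stationary stream of equal packets with finite positive rate is a packet flow. In particular, so is a periodic flow with a random phase. Put
\[
\rho=\sum_i\ell_i\lambda_i,\qquad T_0=\max_i\frac1{\lambda_i},\qquad
\|\ell\|_G=\Big(\sum_{i\in G}\ell_i^2\Big)^{1/2},\qquad \|\ell\|=\|\ell\|_I .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $e(y)=e^{2\pi\mathrm iy}$. For a density $\nu$ on the line, $\hat\nu(\xi)=\int e(\xi s)\nu(s)\,ds$. For a $1$-periodic function $h$, $\hat h(k)$ is its $k$th Fourier coefficient. For weights $x_i$, $x(G)=\sum_{i\in G}x_i$.

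\subsection{Background on the Maximum Virtual Backlog}

The maximum virtual backlog up to time $T\le\infty$ at service rate $r$ is
\[
M_r(T)=\sup_{0\le u\le s\le T}[A(u,s)-r(s-u)],\qquad M(T)\equiv M_\rho(T).
\]
In the notation of \cite{Jiang}, $A\sim_{mb}\langle f,\,rt+b\rangle$ holds exactly when $P\{M_r(\infty)>b+x\}\le f(x)$ for all $x\ge0$. The model in \cite{Jiang} is slotted. For integer or infinite $T$, restricting $u$ and $s$ to integers changes $M_r(T)$ by at most $2r$.

Let $\psi(y)=\lfloor y\rfloor-y+\frac12$. For periodic flows,
\begin{equation}\label{e_X}
A(u,s)-\rho(s-u)=X(s)-X(u),\qquad X(t)=\sum_i\ell_i\psi(\lambda_it+\phi_i).
\end{equation}
With random phases, $X$ is a stationary process on the whole line with mean zero.

\subsection{Preliminary Results}

Besides elementary facts on relative entropy, denoted by $D(\cdot\|\cdot)$, we use the following published results.
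\begin{itemize}
\item \emph{Vaaler's approximation} \cite{Vaaler}. For each integer $m\ge1$ there are real trigonometric polynomials $\psi_m^-\le\psi\le\psi_m^+$ of degree less than $m$, with means $\mp1/(2m)$ respectively, and with $|\hat\psi_m^\pm(k)|\le1/|k|$ for $k\ne0$.
\item \emph{Sudakov's inequality} \cite{LT}. If $\Gamma$ is a centered Gaussian process with $E\sup\Gamma\le S$, its index set is covered by at most $\exp(CS^2/\delta^2)$ balls of radius $\delta$ in the metric $\|\Gamma(s)-\Gamma(t)\|_{L^2}$.
\item \emph{Bounded differences} \cite{BLM}. If a function $Z$ of independent variables changes by at most $\ell_i$ when the $i$th variable changes, then $P\{Z>EZ+x\}\le e^{-2x^2/\|\ell\|^2}$ and $\operatorname{Var}Z\le\|\ell\|^2/4$.
\end{itemize}

Let $\mathcal N(T,a)$ be the set of even probability densities on $[-T,T]$ that are bounded by $e^a/T$. The next lemma bounds the supremum of a process that has been averaged with such a density.

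\begin{lemma}\label{l_avg}
Let $\theta>0$, let $Y$ have continuous paths with $Ee^{\theta Y(t)}\le e^b$ for all $t$, and let $\nu\in\mathcal N(T,a)$. Then
\[
E\sup_{0\le t\le T}\int Y(t+s)\nu(s)\,ds\le\frac{a+b+\log3}{\theta}.
\]
\end{lemma}
\begin{proof}
Call the supremum $S$. Jensen's inequality gives $e^{\theta S}\le(e^a/T)\int_{-T}^{2T}e^{\theta Y(u)}du$. Hence $e^{\theta ES}\le Ee^{\theta S}\le3e^{a+b}$.
\end{proof}

\section{An Arrival Curve for Periodic Flows}\label{s_3}

In this section, we define the traffic parameter $\Pi_T$ and show that it bounds the maximum virtual backlog of periodic flows.

\subsection{Traffic Parameter}

\begin{definition}
Let $(\xi_i)_{i\in G}$ be a finite family of real numbers, repetitions allowed. A \emph{$T$-relation} is a nonzero $\epsilon\in\{-1,0,1\}^G$ with $|\sum_i\epsilon_i\xi_i|<1/T$; for $T=\infty$ the sum must vanish. A family is \emph{$T$-dissociated} if it has no $T$-relation. Its \emph{$T$-dimension} is the largest size of a $T$-dissociated subfamily. For $G\subset I$, $d_T(G)$ is the $T$-dimension of $(\lambda_i)_{i\in G}$, and $\Pi_T$ is given by (\ref{e_pi}).
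\end{definition}

The dimension is nondecreasing in $T$ and in $G$, and it is subadditive in $G$. For $a>0$, the $T$-dimension of $(a\xi_i)$ is the $aT$-dimension of $(\xi_i)$. If $T\ge T_0$, a single flow is $T$-dissociated, so
\[
\|\ell\|\le\Pi_T\le\sum_i\ell_i .
\]
There are finitely many signed sums, so $\Pi_T=\Pi_\infty$ for all large $T$. By monotone convergence, the bounds on $EM_r(\infty)$ in Theorems \ref{t_up}, \ref{t_low} and \ref{t_all} follow from those for finite $T$. In the lemmas of Sections \ref{s_3} and \ref{s_4}, $T$ is finite.

\subsection{Upper Bound}

A family of small dimension admits many time shifts that hardly move its phases. The first step of the proof adapts Pisier's maximal-relation argument \cite{Pisier} to approximate relations.

\begin{lemma}\label{l_shift}
Let $(\xi_i)_{i\in G}$ have $T$-dimension at most $d$, where $d\ge1$ is an integer, and let $0<\eta\le1$. There is $\nu\in\mathcal N(T,Cd/\eta)$ with
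\[
\int|1-e(\xi_is)|^2\nu(s)\,ds=2-2\hat\nu(\xi_i)\le\eta\qquad\text{for all }i\in G.
\]
\end{lemma}
\begin{proof}
The vectors $(\hat\nu(\xi_i))_{i\in G}$ with $\nu\in\mathcal N(T,a)$ form a compact convex set. By the minimax theorem, to find one whose coordinates are all at least $\gamma$, it suffices to find for each probability vector $w$ on $G$ a density $\nu\in\mathcal N(T,a)$ with $\sum_iw_i\hat\nu(\xi_i)\ge\gamma$. We use this twice.

\emph{Step 1: there is $\nu_0\in\mathcal N(T,Cd)$ with $\hat\nu_0(\xi_i)\ge54^{-2}$ for all $i$.}
Fix $w$ and draw $i_1,\dots,i_{2d}$ independently from $w$. A dissociated subfamily of the sample has no repeated index, so the sample has $T$-dimension at most $d$. Choose $\epsilon\in\{-1,0,1\}^{2d}$ of maximal support subject to $|\sum_k\epsilon_k\xi_{i_k}|<1/T$. The positions outside this support are $T$-dissociated. Otherwise a relation on them could be added to $\epsilon$, with its sign chosen so that the two sums do not have the same sign. Hence the support has at least $d$ elements.

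Let $S_m$ be a sum of $m$ independent copies of $\pm\xi_{i_1}$ with a fair sign. The union bound gives
\begin{equation}\label{e_union}
1\le\sum_{m=d}^{2d}\binom{2d}{m}2^mP\{|S_m|<1/T\}.
\end{equation}
Let $\mu$ be the triangular density on $[-T/2,T/2]$. It is at most $2/T$, and $\hat\mu(\xi)=\sin^2(\pi\xi T/2)/(\pi\xi T/2)^2$ is nonnegative and exceeds $1/3$ for $|\xi|<1/T$. Put $\Phi(s)=\sum_iw_i\cos2\pi\xi_is$. For $m\ge d$,
\[
P\{|S_m|<1/T\}\le3E\hat\mu(S_m)=3\int\Phi^m\mu\le3\int|\Phi|^d\mu .
\]
The coefficients in (\ref{e_union}) sum to at most $9^d$, so $\int|\Phi|^d\mu\ge27^{-d}$. Thus $\{|\Phi|\ge1/54\}$ has $\mu$-measure at least $27^{-d}-54^{-d}\ge54^{-d}$. Condition $\mu$ on the heavier of $\{\Phi\ge1/54\}$ and $\{\Phi\le-1/54\}$, and call the result $\mu'$. Then $\mu'\le4\cdot54^d/T$. The density $\nu$ of the difference of two independent samples from $\mu'$ lies in $\mathcal N(T,Cd)$, and
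\[
\sum_iw_i\hat\nu(\xi_i)=\sum_iw_i|\hat\mu'(\xi_i)|^2\ge\Big(\int\Phi\mu'\Big)^2\ge54^{-2}.
\]
Minimax gives $\nu_0$.

\emph{Step 2.} Fix $w$ again. With independent standard normal $g_i,g_i'$, put
\[
\Gamma(t)=\sum_i\sqrt{w_i}\,(g_i\cos2\pi\xi_it+g_i'\sin2\pi\xi_it).
\]
Let $Y$ be the same sum with its $i$th term divided by $\hat\nu_0(\xi_i)$. Then $\Gamma(t)=\int Y(t+s)\nu_0(s)ds$ and $\operatorname{Var}Y(t)\le54^4$. Lemma \ref{l_avg} with $\theta=\sqrt d$ gives $E\sup_{[0,T]}\Gamma\le C\sqrt d$.

By Sudakov's inequality, $[0,T]$ is covered by at most $e^{Cd/\eta}$ sets of the form
\[
\Big\{t\in[0,T]:\ \sum_iw_i|1-e(\xi_i(t-t_0))|^2\le\eta\Big\},\qquad t_0\in[0,T].
\]
One of them has length at least $Te^{-Cd/\eta}$. Take the uniform density on it, translate it by $-t_0$, and symmetrize. The result lies in $\mathcal N(T,Cd/\eta)$ and satisfies $\sum_iw_i\hat\nu(\xi_i)\ge1-\eta/2$. Minimax completes the proof.
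\end{proof}

Packets arrive at instants, so $\psi$ is discontinuous and its Fourier coefficients are not summable. To avoid losing a logarithm, we treat the harmonics in dyadic blocks and keep high harmonics only for flows with small packets.

\begin{lemma}\label{l_group}
Let $T\ge T_0$, let $G\subset I$ be nonempty, and put $d=d_T(G)$ and $X_G(t)=\sum_{i\in G}\ell_i\psi(\lambda_it+\phi_i)$ with random phases. Then $E\sup_{[0,T]}X_G$ and $E\sup_{[0,T]}(-X_G)$ are at most $C\sqrt d\,\|\ell\|_G$.
\end{lemma}
\begin{proof}
Number the flows of $G$ so that $\ell_1\ge\ell_2\ge\cdots$, and put $m_i=\lceil i/d\rceil$. In the $i$th term of $X_G$, replace $\psi$ by its majorant $\psi^+_{m_i}$. By the Cauchy--Schwarz inequality, the constant terms contribute $\sum_i\ell_i/(2m_i)\le\sqrt d\,\|\ell\|_G$.

For $j\ge0$, let $h_{ij}$ be the part of $\psi^+_{m_i}$ with frequencies $2^j\le|k|<2^{j+1}$, and put $X_j(t)=\sum_i\ell_ih_{ij}(\lambda_it+\phi_i)$. If $h_{ij}\ne0$, then $i>d2^j$, and so
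\begin{equation}\label{e_small}
\ell_i\le\|\ell\|_G/\sqrt{d2^j}.
\end{equation}

The family $(2^q\lambda_i)_{i\in G,\,0\le q\le j}$ has $2^{-j}T$-dimension at most $(j+1)d$. Apply Lemma \ref{l_shift} to it with horizon $2^{-j}T$ and $\eta=(j+1)^{-2}$. The resulting density $\nu$ lies in $\mathcal N(T,C(j+1)^3d)$, since the change of horizon costs only a factor $2^j$ in the density bound. For $|k|<2^{j+1}$, the binary expansion of $|k|$ and the triangle inequality give $\|1-e(k\lambda_i\,\cdot)\|_{L^2(\nu)}\le(j+1)\sqrt\eta=1$. That is, $\hat\nu(k\lambda_i)\ge1/2$.

Obtain $\tilde h_{ij}$ from $h_{ij}$ by dividing its $k$th coefficient by $\hat\nu(k\lambda_i)$. This function is real with mean zero, $|\tilde h_{ij}|\le4$, and $\int_0^1\tilde h_{ij}^2\le8\cdot2^{-j}$. With $Y_j(t)=\sum_i\ell_i\tilde h_{ij}(\lambda_it+\phi_i)$, we have $X_j(t)=\int Y_j(t+s)\nu(s)ds$.

Take $\theta=\sqrt{d2^j}/(4\|\ell\|_G)$. By (\ref{e_small}), $|\theta\ell_i\tilde h_{ij}|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, independence gives $\log Ee^{\theta Y_j(t)}\le8\cdot2^{-j}\theta^2\|\ell\|_G^2=d/2$. Lemma \ref{l_avg} now yields
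\[
E\sup_{[0,T]}X_j\le C(j+1)^3\,2^{-j/2}\sqrt d\,\|\ell\|_G .
\]
Summing over $j$ proves the claim for $X_G$. For $-X_G$, use the majorants $-\psi^-_{m_i}$ of $-\psi$.
\end{proof}

\begin{theorem}\label{t_up}
{\bf (Superposition of Periodic Flows)} For periodic flows with random phases and $T_0\le T\le\infty$,
\[
EM(T)\le C\Pi_T,\qquad P\{M(T)>C\Pi_T+x\}\le e^{-2x^2/\|\ell\|^2}\quad(x\ge0).
\]
In particular, $A\sim_{mb}\langle e^{-2x^2/\|\ell\|^2},\ \rho t+C\Pi_\infty\rangle$.
\end{theorem}
\begin{proof}
By (\ref{e_X}), $M(T)\le\sum_{G\in\mathcal P}[\sup_{[0,T]}X_G+\sup_{[0,T]}(-X_G)]$ for every partition $\mathcal P$. Lemma \ref{l_group} gives the first claim. Changing $\phi_i$ changes the number of packets of flow $i$ in any given interval by at most one. Hence it changes $M(T)$ by at most $\ell_i$, and the tail bound follows from bounded differences.
\end{proof}

\noindent{\bf Remark:} Suppose each packet of flow $i$ is delayed in an arbitrary way by at most $J_i$. Its traffic in $(u,s]$ is then at most the periodic traffic in $(u-J_i,s]$. Shifted phases are still independent and uniform, so the same proof gives $EM(T)\le C\Pi_T+\sum_i\ell_i\lambda_iJ_i$.

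\section{Lower Bounds for Independent Flows}\label{s_4}

In this section, we show that $\Pi_T$ cannot be improved, first for periodic flows and then for all independent packet flows.

\subsection{The Difficulty}

The quantity $\Pi_T$ is a sum over groups, whose packet sizes and dimensions may be very different. It is not enough to show that each group is bursty at some time. The groups must be bursty at the same time, although the rates in different groups may be related. We deal with this by planting a small bias in all phases towards one random instant, and then showing that the biased phases can be coupled closely with uniform ones. The first lemma chooses the strength of the bias.

\begin{lemma}\label{l_weights}
Let $T\ge T_0$. There is a partition of $I$ into levels $G_m$, $m\in\mathbb Z$, such that the weights $x_i=4^{-m}\ell_i^2$, $i\in G_m$, satisfy
\[
x(H)\le4d_T(H)\quad\text{for all $m$ and all }H\subset G_m,
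\]
and
\[
B\equiv\sum_i\ell_i\sqrt{x_i}=\sum_m2^mx(G_m)=\sum_m2^{-m}\|\ell\|_{G_m}^2\ge\tfrac23\Pi_T .
\]
\end{lemma}
\begin{proof}
Put $U=\sum_m2^md_T(G_m)$ and choose the levels to minimize $U+B$. A minimizer exists, because $U+B$ tends to infinity when the level of any flow tends to $\pm\infty$. The inequality of arithmetic and geometric means gives $U+B\ge2\Pi_T$.

Moving $H$ from level $m$ to level $m+1$ raises $U$ by at most $2^{m+1}d_T(H)$ and lowers $B$ by $2^{m-1}x(H)$. Hence $x(H)\le4d_T(H)$. Lowering all levels by one shows that $U/2+2B\ge U+B$. Thus $U\le2B$ and $3B\ge2\Pi_T$.
\end{proof}

The planted instant will have the Fej\'er density $\kappa(s)=T\sin^2(\pi s/T)/(\pi s)^2$. It satisfies $\hat\kappa(\xi)=(1-T|\xi|)^+$ and $\int_{|s|>T}\kappa\le2/\pi^2<1/4$. Let $\kappa_2=\kappa*\kappa$. The next lemma is a weighted form of the inequalities of Rudin \cite{Rudin} and Chang \cite{Chang}, proved by an entropy argument in the manner of \cite{IMR}.

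\begin{lemma}\label{l_rudin}
Let $x_i\ge0$, $i\in G$, satisfy $x(H)\le4d_T(H)$ for all $H\subset G$. For every $\theta\ge0$,
\[
\log\int\exp\Big(\theta\sum_{i\in G}x_i\cos2\pi\lambda_is\Big)\kappa_2(s)\,ds\le8\theta^2x(G).
\]
\end{lemma}
\begin{proof}
Let $H$ be $T$-dissociated and $a>0$. Use $e^{ay}\le\cosh a+y\sinh a$ for $|y|\le1$ and expand the product over $H$. All nonconstant terms have frequencies of modulus at least $1/T$, where $\hat\kappa_2$ vanishes. Therefore
\begin{equation}\label{e_rudin}
\int\exp\Big(a\sum_{i\in H}\cos2\pi\lambda_is\Big)\kappa_2(s)\,ds\le(\cosh a)^{|H|}\le e^{a^2|H|/2}.
\end{equation}

Let $\nu$ be the probability density proportional to the integrand in the statement. Put $D=D(\nu\|\kappa_2)$ and $y_i=\int\cos(2\pi\lambda_is)\nu(s)ds$. The quantity to be bounded equals $\theta\sum_ix_iy_i-D$. If $H\subset\{i:y_i\ge a\}$ is $T$-dissociated, the variational inequality for relative entropy and (\ref{e_rudin}) give
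\[
a^2|H|\le a\sum_{i\in H}y_i\le D+a^2|H|/2 .
\]
Thus $|H|\le2D/a^2$, and so $x(\{i:y_i\ge a\})\le8D/a^2$. It follows that
\[
\sum_ix_iy_i\le\int_0^\infty\min\{x(G),8D/a^2\}\,da=2\sqrt{8Dx(G)} .
\]
Finally, $2\theta\sqrt{8Dx(G)}-D\le8\theta^2x(G)$.
\end{proof}

\subsection{Periodic Flows}

\begin{lemma}\label{l_plant}
Let $T\ge T_0$. Let $h_i$ be real, right-continuous, $1$-periodic functions with mean zero, $|h_i|\le1$ and $|\hat h_i(1)|\ge1/20$. With random phases, the process $Y(t)=\sum_i\ell_ih_i(\lambda_it+\phi_i)$ satisfies $E\sup_JY\ge c\Pi_T$ on every closed interval $J$ of length $T/2$.
\end{lemma}
\begin{proof}
We have $\sup_{[-L,L]}Y\le\sup_{[-L,0]}Y+\sup_{[0,L]}Y-Y(0)$, and $Y$ is stationary with mean zero. So doubling the interval at most doubles the expected supremum. It therefore suffices to prove $EZ\ge c\Pi_T$ for $Z=\sup_{[-T,T]}Y$.

Take $G_m$, $x_i$ and $B$ from Lemma \ref{l_weights}, and note that $x_i\le4$. Put $a=1/640$ and $\gamma_i=\arg\hat h_i(1)$. Define a second law $\tilde P$ of the phases as follows. Draw $s$ from $\kappa$. Given $s$, let the phases be independent, with densities
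\[
1+a\sqrt{x_i}\cos(2\pi(\lambda_is+\phi_i)+\gamma_i).
\]

\emph{The supremum is large under $\tilde P$.} Direct integration gives
\[
\tilde E[Y(t)\mid s]=a\sum_i\ell_i\sqrt{x_i}\,|\hat h_i(1)|\cos2\pi\lambda_i(t-s).
\]
At $t=s$ this equals a constant $\sigma\ge aB/20$, and it is always at least $-\sigma$. Use $Z\ge Y(s)$ if $|s|\le T$, and $Z\ge Y(0)$ otherwise. Then
\begin{equation}\label{e_signal}
\tilde EZ\ge\tfrac34\sigma-\tfrac14\sigma\ge aB/40 .
\end{equation}

\emph{The two laws are close.} Let $K_m$ be the relative entropy of $\tilde P$ with respect to the uniform law $P$, both restricted to the phases in levels $k\ge m$. It is at most the logarithm of the second moment under $P$ of the likelihood ratio. Hence
\[
K_m\le\log\int\prod_{k\ge m}\prod_{i\in G_k}\Big(1+\frac{a^2x_i}2\cos2\pi\lambda_is\Big)\kappa_2(s)\,ds .
\]
Use $1+y\le e^y$, and then H\"older's inequality over the levels with exponents $q_{k-m}$, where $q_j=(j+1)(j+2)$ and $\sum_{j\ge0}1/q_j=1$. Lemma \ref{l_rudin} gives $K_m\le2a^4\sum_{k\ge m}q_{k-m}x(G_k)$. Since $\sum_{j\ge0}2^{-j}q_j=16$,
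\begin{equation}\label{e_kl}
\sum_m2^mK_m\le32a^4B .
\end{equation}

\emph{Coupling.} We use Marton's sequential coupling \cite{Marton}. Order the flows by decreasing level. Let $D_i$ be the expected relative entropy, with respect to the uniform law, of the $\tilde P$-law of $\phi_i$ given the earlier phases. By the chain rule, $\sum_{i\in G_m}D_i\le K_m$. Couple each of these conditional laws maximally with the uniform law, one flow after another. This couples $\tilde P$ with $P$. By the inequalities of Pinsker and Jensen, the two values of $\phi_i$ differ with probability at most $\sqrt{D_i/2}$.

A change of $\phi_i$ changes $Z$ by at most $2\ell_i$. By Cauchy--Schwarz and (\ref{e_kl}),
\[
\tilde EZ-EZ\le\sqrt2\sum_i\ell_i\sqrt{D_i}\le\sqrt{2B}\Big(\sum_m2^mK_m\Big)^{1/2}\le8a^2B .
\]
With (\ref{e_signal}), this gives $EZ\ge aB/80\ge c\Pi_T$.
\end{proof}

\begin{theorem}\label{t_low}
{\bf (Tightness)} For periodic flows with random phases, $T_0\le T\le\infty$ and $r\ge\rho$,
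\[
EM_r(T)\ge c\Pi_T-(r-\rho)T_0 .
\]
Hence there is an absolute $c_0>0$ such that $EM_r(T)\asymp\Pi_T$ whenever $\rho\le r\le\rho+c_0\Pi_T/T_0$.
\end{theorem}
\begin{proof}
For $T/2\le t\le T$ and $0\le\tau\le T_0/2$, (\ref{e_X}) gives $M_r(T)\ge X(t)-X(t-\tau)-(r-\rho)T_0$. The average of $X(t)-X(t-\tau)$ over $\tau$ is the process $Y(t)$ of Lemma \ref{l_plant} with
\[
h_i(y)=\psi(y)-\frac2{T_0}\int_0^{T_0/2}\psi(y-\lambda_i\tau)\,d\tau .
\]
The average of $e(-\lambda_i\tau)$ has modulus at most $2/(\pi\lambda_iT_0)\le2/\pi$. Thus $|\hat h_i(1)|\ge(1-2/\pi)/(2\pi)>1/20$, and the lemma applies. The last claim follows from $M_r\le M$ and Theorem \ref{t_up}.
\end{proof}

We next determine the bounding function. Let $b_T(\varepsilon)$ be the least $b$ with $P\{M(T)>b\}\le\varepsilon$, and put
\[
\Psi(k)=\min_{H\subset I}\Big[\sum_{i\in H}\ell_i+\sqrt k\,\|\ell\|_{I\setminus H}\Big].
\]
Up to constants, this is the functional that Montgomery-Smith \cite{MS} used for the tails of Rademacher sums.

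\begin{theorem}\label{t_tail}
{\bf (Bounding Function)} There is an absolute $\varepsilon_0>0$ such that, for periodic flows with random phases, $T_0\le T\le\infty$ and $0<\varepsilon\le\varepsilon_0$,
\[
b_T(\varepsilon)\asymp\Pi_T+\Psi(\log(1/\varepsilon)).
\]
\end{theorem}
\begin{proof}
Put $k=\log(1/\varepsilon)$. The flows in $H$ add at most $\sum_{i\in H}\ell_i$ to $M(T)$. Theorem \ref{t_up}, applied to the other flows, gives the upper bound.

We have $EM(T)\ge c\Pi_T$ and $\operatorname{Var}M(T)\le\Pi_T^2/4$. By the Paley--Zygmund inequality, $b_T(\varepsilon)\ge c\Pi_T$ if $\varepsilon_0\le1/4$ is small enough. Since $\|\ell\|\le\Pi_T$, it remains to show $b_T(\varepsilon)\ge\Psi(k)/24-\|\ell\|$.

If $k\ge N$, put $z_i=1$. Otherwise put $z_i=\min\{1,\ell_i/\tau\}$, with $\tau$ chosen so that $\sum_iz_i^2=k$. Let $V=\sum_i\ell_iz_i$. Then $\Psi(k)\le2V$. This is clear in the first case. In the second, take $H=\{i:\ell_i\ge\tau\}$, and use $\tau k\le V$ and $2\sqrt k\|\ell\|_{I\setminus H}\le\tau k+\|\ell\|_{I\setminus H}^2/\tau$.

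Let $q_i$ be the fractional part of $\lambda_iu$. The average of $q_i(1-q_i)$ over $u\in[0,T_0]$ is at least $1/12$, so we can fix such a $u$ with $\sum_i\ell_iz_iq_i(1-q_i)\ge V/12$. Now $A(u)-\rho u=\sum_i\ell_i(\beta_i-q_i)$, where the $\beta_i$ are independent Bernoulli variables with means $q_i$.

Raise these means to $q_i+z_iq_i(1-q_i)$. Under the new law, Chebyshev's inequality gives the event $\{A(u)-\rho u>V/12-\|\ell\|\}$ probability at least $3/4$. The likelihood ratio has second moment $\prod_i(1+z_i^2q_i(1-q_i))\le e^{k/4}$. By Cauchy--Schwarz, the original probability of the event is at least $\frac9{16}\varepsilon^{1/4}>\varepsilon$.
\end{proof}

\subsection{Arbitrary Packet Flows}

A source might hope to avoid the resonances in $\Pi_T$ by sending irregularly. The following comparison shows that this does not help. It is in the spirit of Hajek's theorem on the optimality of regular sequences \cite{Hajek}.

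\begin{lemma}\label{l_reg}
Let $n$ be the counting process of a packet flow with rate $\lambda$, let $y$ be a bounded right-continuous function on $[0,T]$, and let $\phi$ be uniform on $[0,1)$. Then
\[
E\sup_{0\le t\le T}[n(t)+y(t)]\ge E\sup_{0\le t\le T}[\lfloor\lambda t+\phi\rfloor+y(t)].
\]
\end{lemma}
\begin{proof}
Let $S$ be the supremum on the left, and put $h(z)=E\lfloor S+z\rfloor$. Since $n(t)$ is an integer, $n(t)\le\lfloor S-y(t)\rfloor$. Taking expectations gives $\lambda t\le h(-y(t))$.

For fixed $\phi$, the function $z\mapsto\lfloor h(z)+\phi\rfloor$ is integer-valued, nondecreasing and right-continuous, and it increases by one when $z$ does. So it equals $\lfloor z+\gamma(\phi)\rfloor$ for some real $\gamma(\phi)$. Therefore, for every $t$,
\[
\lfloor\lambda t+\phi\rfloor+y(t)\le\lfloor\gamma(\phi)-y(t)\rfloor+y(t)\le\gamma(\phi).
\]
Using $\int_0^1\lfloor z+v\rfloor dz=v$ three times, we get
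\[
E\gamma(\phi)=E\int_0^1\lfloor h(z)+\phi\rfloor\,dz=\int_0^1h(z)\,dz=ES. \qedhere
\]
\end{proof}

\begin{theorem}\label{t_all}
{\bf (Optimum over Independent Flows)} For any independent packet flows, $T_0\le T<\infty$ and $r\ge\rho$,
\[
EM_r(T)\ge c\Pi_T-(r-\rho)T .
\]
Consequently, for $T_0\le T\le\infty$,
\[
\inf EM(T)\asymp\Pi_T,
\]
where the infimum is over all independent packet flows with the given $\ell_i$ and $\lambda_i$. If the aggregate of such flows has $A\sim_{mb}\langle f,\rho t+b\rangle$, then $b+\int_0^\infty f(x)dx\ge c\Pi_\infty$.
\end{theorem}
\begin{proof}
We have $M_r(T)\ge\sup_{t\le T}[A(t)-\rho t]-(r-\rho)T$. Condition on all flows except flow $i$, and apply Lemma \ref{l_reg} with $y(t)=(A(t)-A_i(t)-\rho t)/\ell_i$. It shows that replacing flow $i$ by a periodic flow with an independent uniform phase does not increase $E\sup_{t\le T}[A(t)-\rho t]$.

After all flows have been replaced, this expectation is $E\sup_{[0,T]}X$, by (\ref{e_X}) and $EX(0)=0$. It is at least $c\Pi_T$ by Lemma \ref{l_plant} with $h_i=\psi$. Theorem \ref{t_up} gives the matching upper bound. The last claim follows from $EM(\infty)\le b+\int_0^\infty f$.
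\end{proof}

\section{Flows with Explicit Bounds}\label{s_5}

In this section, we evaluate the bounds in three cases. All packets have size one.

\subsection{Clocks with Frequency Errors}

Sources with the same nominal period never have exactly the same rate. The next result shows how fast this erodes the multiplexing gain.

\begin{theorem}\label{t_drift}
{\bf (Frequency Errors)} Let all $\lambda_i$ lie in $[\lambda,\lambda+\Delta]$, where $\lambda,\Delta>0$, and let $1/\lambda\le T<\infty$. Then
\[
\Pi_T\le C\sqrt{N\min\{N,\log(2+\Delta T)\}} .
\]
If the $\lambda_i$ are drawn independently and uniformly from this band, the mean of $\Pi_T$ has the same order as the right hand side.
\end{theorem}
\begin{proof}
In a $T$-dissociated set of size $d$, the sums of $\lfloor d/2\rfloor$ rates are at least $1/T$ apart and lie in an interval of length $d\Delta/2$. Hence $2^d/(d+1)\le1+d\Delta T/2$, and $d\le C\log(2+\Delta T)$. The partition with one group gives the upper bound.

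For the lower bound, suppose $I$ contains $R\ge1$ disjoint $T$-dissociated sets of size $d$, with union $U$. Every $G$ has $d_T(G)\ge|G\cap U|/R$, and so $\sqrt{d_T(G)|G|}\ge|G\cap U|/\sqrt R$. Summing over a partition gives
\begin{equation}\label{e_blocks}
\Pi_T\ge d\sqrt R .
\end{equation}
If $\Delta T<12$, the bound $\Pi_T\ge\sqrt N$ suffices. Otherwise let $d$ be the largest integer with $d\le N$ and $4\cdot3^d\le\Delta T$, and form $n=\lfloor N/d\rfloor$ disjoint blocks of $d$ flows. A nonzero signed sum of rates has density at most $1/\Delta$. So a block has a $T$-relation with probability at most $2\cdot3^d/(\Delta T)\le1/2$. The number $R$ of dissociated blocks therefore satisfies $E\sqrt R\ge ER/\sqrt n\ge\sqrt n/2$. Now use (\ref{e_blocks}).
\end{proof}

\noindent{\bf Remark:} Every element of a set of $n$ distinct rates is a signed sum from a maximal $\infty$-dissociated subset, which thus has at least $\log n/\log3$ elements. Remove such subsets, cut to a common size, until half the flows are used, and apply (\ref{e_blocks}). This gives $\Pi_\infty\ge c\sqrt{N\log N}$ for any $N$ distinct rates. The rates $1,\dots,N$ attain this order, since their dimension $d$ satisfies $2^d\le1+dN$.

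\subsection{Spare Capacity}

Periodic flows with rationally independent rates have $M_r(\infty)=N$ for every $r\ge\rho$, by Kronecker's theorem. With a little spare capacity, other independent flows do much better. Let
\[
B^*(\eta)=\sup_{\lambda\in[1,2]^N}\ \inf\ EM_{(1+\eta)\rho}(\infty),
\]
where the infimum is over independent packet flows with rates $\lambda_i$.

\begin{theorem}\label{t_spare}
{\bf (Spare Capacity)} For $0<\eta\le1$,
\[
B^*(\eta)\le C\sqrt{N\min\{N,\log(2/\eta)\}} .
\]
If $N$ exceeds an absolute constant and $\eta\le1/N$, the two sides have the same order.
\end{theorem}
\begin{proof}
Round $\lambda_i$ up to a multiple $\lambda_i'$ of $\eta$. Let source $i$ run a periodic clock of rate $\lambda_i'$ with a random phase, and send a packet at each tick independently with probability $\lambda_i/\lambda_i'$. Since $\sum_i\lambda_i'\le(1+\eta)\rho$, the maximum backlog is at most that of the clocks served at their own mean rate. The $\infty$-dimension $d$ of the clock rates satisfies $d\le N$ and $2^d\le1+3d/\eta$. Theorem \ref{t_up} gives the upper bound.

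For the lower bound, put $T=\eta^{-1/2}$. By Theorem \ref{t_drift}, some rates in $[1,2]$ have $\Pi_T\ge c\sqrt{N\min\{N,\log(2/\eta)\}}$, which is at least $c\sqrt{N\log N}$. In Theorem \ref{t_all}, the correction is $\eta\rho T\le2\sqrt N$, which is negligible for large $N$.
\end{proof}

\subsection{The Periods $1,\dots,N$}

Define $W(v)=1$ for $v\le1$, and $W(v)=vW(\log v)$ for $v>1$. Write $\log_j$ for the $j$-fold natural logarithm. Put $L(1)=L(2)=1$ and
\[
L(N)=\frac N{\log N}\,W(\log_3N)\qquad(N\ge3).
\]
Thus $L(N)$ is $N/\log N$ times the product of those terms of $\log_3N,\log_4N,\dots$ that exceed one. This function, and the recursion over large primes used below, come from the work of Bleicher and Erd\H os \cite{BE} and of Bettin, Greni\'e, Molteni and Sanna \cite{BGMS} on subset sums of unit fractions. In this subsection $p$ denotes a prime.

\begin{lemma}\label{l_rec}
Uniformly over integers $K$ with $\lfloor\frac14\log N\rfloor\le K\le(\log N)^2$, as $N\to\infty$,
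\[
\sum_{N/K<p\le N}L(\lfloor N/p\rfloor)=\Big(1+O\Big(\frac1{\log_4N}\Big)\Big)L(N).
\]
\end{lemma}
\begin{proof}
The function $W$ is continuous and piecewise smooth. The quantity $a(v)=vW'(v)/W(v)$ equals $0$ on $(0,1)$, equals $1$ on $(1,e)$, and satisfies $a(v)=1+a(\log v)/\log v$ beyond. By induction, $0\le a\le2$. Hence
\begin{equation}\label{e_W}
1\le W(v')/W(v)\le(v'/v)^2\qquad(0<v\le v').
\end{equation}
For $1<u\le v$ this gives $1-2\log(v/u)/\log v\le W(\log u)/W(\log v)\le1$. Integrating,
\begin{equation}\label{e_Wint}
\int_1^vW(\log u)\,du=(1+O(1/\log v))\,W(v).
\end{equation}

We use the prime number theorem in the form that the number of primes up to $x$ is $\operatorname{li}(x)+O(x/(\log x)^7)$. For $k<K$, the number of primes with $\lfloor N/p\rfloor=k$ is then
\[
\Big(1+O\Big(\frac{\log_2N}{\log N}\Big)\Big)\frac N{k(k+1)\log N}.
\]
The function $W(\log_3y)/(y\log y)$ is eventually decreasing. Comparing the sum with an integral and substituting $u=\log_2y$, we obtain
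\[
\sum_{k<K}\frac{L(k)}{k(k+1)}=\int_1^{\log_2K}W(\log u)\,du+O(1).
\]
Since $\log_2K=\log_3N+O(1)$ and $W(v)\ge v$, the lemma follows from (\ref{e_W}) and (\ref{e_Wint}).
\end{proof}

\begin{theorem}\label{t_harm}
{\bf (Periods $1,\dots,N$)} Let $\ell_n=1$ and $\lambda_n=1/n$ for $n=1,\dots,N$. Then:
\begin{itemize}
\item[(i)] periodic flows have $M(\infty)\ge cL(N)$ for every choice of phases;
\item[(ii)] $\Pi_\infty\asymp L(N)$, and so $EM(\infty)\asymp L(N)$ for periodic flows with random phases.
\end{itemize}
\end{theorem}
\begin{proof}
Write $F(N)=\Pi_\infty$, and let $m(N)$ be the infimum of $M(\infty)$ over all phases. Theorem \ref{t_up} gives $m(N)\le CF(N)$. It is therefore enough to prove $F\le CL$ and $m\ge cL$. In both recursions below $N$ is large and $N/K>\sqrt N$, so each $n\le N$ has at most one prime factor above $N/K$. Call $n\le N$ \emph{smooth} if it has none, and let $Q$ be the least common multiple of the smooth numbers.

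\emph{Recursion for $F$.} Take $K=\lfloor(\log N)^2\rfloor$. The multiples of a prime $p>N/K$ form a scaled copy of the system of size $\lfloor N/p\rfloor$, so they can be partitioned at cost $F(\lfloor N/p\rfloor)$. Put all smooth numbers in one group. Each prime up to $N/K$ contributes a factor at most $N$ to $Q$, so $\log Q\le CN/K$. The subset sums of the rates in this group are multiples of $1/Q$ in $[0,N]$. Its dimension $d$ thus satisfies $2^d\le1+NQ$, and its cost is at most $\sqrt{dN}\le CN/\log N$. Hence
\begin{equation}\label{e_F}
F(N)\le\sum_{N/K<p\le N}F(\lfloor N/p\rfloor)+\frac{CN}{\log N}.
\end{equation}

\emph{Recursion for $m$.} Take $K=\lfloor\frac14\log N\rfloor$ and fix the phases. Since $X$ is periodic, $M(\infty)=\sup X-\inf X\ge1$. Let $Q_0=\operatorname{lcm}(1,\dots,K)$. Then $Q_0$ divides $Q$, and $Q_0\le\sqrt N$ by the prime number theorem.

Consider the times $t=Qj$ with integer $j$. The smooth periods contribute the same amount to $X$ at all these times. The multiples of $p>N/K$ contribute $X_p(t/p)$, where
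\[
X_p(y)=\sum_{k\le N/p}\psi(y/k+\phi_{pk}).
\]
This function has period $Q_0$ and oscillation at least $m(\lfloor N/p\rfloor)$. Since $p$ does not divide $Q$, as $j$ runs through the residues modulo $p$, the point $t/p$ runs through all multiples of $Q_0/p$ modulo $Q_0$. By the Chinese remainder theorem, these points can be prescribed for all $p$ at once.

The function $X_p(y)+Ky$ is nondecreasing. So on a grid of mesh $Q_0/p$, both the supremum and the infimum of $X_p$ are attained to within $KQ_0/p\le K^2/\sqrt N$. Choose $j$ once to maximize and once to minimize every $X_p$ on its grid. Using $m\ge1$, we get
\begin{equation}\label{e_m}
m(N)\ge\Big(1-\frac{2K^2}{\sqrt N}\Big)\sum_{N/K<p\le N}m(\lfloor N/p\rfloor).
\end{equation}

\emph{Solving the recursions.} Let $U(x)=\max_{k\le x}F(k)/L(k)\ge1$ and $V(x)=\min_{k\le x}m(k)/L(k)>0$. By (\ref{e_F}), (\ref{e_m}) and Lemma \ref{l_rec}, for all $N$ above some $N_0$,
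\[
\frac{F(N)}{L(N)}\le\Big(1+\frac C{\log_4N}\Big)U((\log N)^2),\qquad
\frac{m(N)}{L(N)}\ge\Big(1-\frac C{\log_4N}\Big)V((\log N)^2).
\]
Put $N_{j+1}=\exp\sqrt{N_j}$ and $\delta_j=C/\log_4N_j$, with $N_0$ so large that $0<\delta_0<1/2$. Then $U(N_{j+1})\le(1+\delta_j)U(N_j)$ and $V(N_{j+1})\ge(1-\delta_j)V(N_j)$. The $N_j$ grow like a tower of exponentials, so $\sum_j\delta_j<\infty$. Hence $U$ is bounded above and $V$ is bounded away from zero.
\end{proof}

\noindent{\bf Remark:} For equal periods, evenly spaced phases give $M(\infty)=1$, while random phases give order $\sqrt N$. For the periods $1,\dots,N$, phase planning gains only a constant factor. Its lower bound involves all phase vectors and does not follow from any estimate for random phases.

\subsection{Comparison and Other Related Work}

The closest work is \cite{TBL}. It studies $M(\infty)$ for periodic flows with random phases. Flows with a common period are handled by the Dvoretzky--Kiefer--Wolfowitz inequality, and different groups are combined by adding their bursts and convolving their distributions, as in the independent superposition property of \cite{Jiang}. This uses no relation between different periods. Formula (\ref{e_pi}) shows that adding bursts over groups is correct up to a constant, provided that the groups are formed and charged according to their dimension. Table \ref{tbl} compares the results. The true order in its first row is classical, since $M(\infty)/N$ is then Kuiper's statistic.

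\begin{table}[htb]
\caption{Order of the all-time burst of $N$ periodic flows with unit packets and random phases, at a fixed small violation probability}\label{tbl}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & bound of \cite{TBL} & true order\\\hline\hline
equal periods & $\sqrt{N\log N}$ & $\sqrt N$\\\hline
rates $1,2,\dots,N$ & $N$ & $\sqrt{N\log N}$\\\hline
periods $1,2,\dots,N$ & $N$ & $(N/\log N)\log_3N\,\log_4N\cdots$\\\hline
periods $1,2,4,\dots,2^{N-1}$ & $N$ & $N$\\\hline
\end{tabular}
\end{center}
\end{table}

The link between random suprema and dissociated (also called quasi-independent) sets comes from harmonic analysis. Marcus and Pisier \cite{MP} describe the expected supremum of a random Fourier series by an entropy integral. Pisier \cite{Pisier} and Bourgain \cite{Bourgain} characterize Sidon sets by their dissociated subsets. Rodr\'iguez-Piazza \cite{RP} relates the suprema of random trigonometric polynomials to the largest dissociated subset of the spectrum, and Lemma \ref{l_group} is a counterpart of his upper estimate for discontinuous summands and a finite horizon. These works concern sums of characters. They do not treat packet flows, the optimization over all independent sources, or the optimization over phases in Theorem \ref{t_harm}.

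\section{Conclusions}\label{s_6}

For independent flows of fixed-size packets with constant mean rates, served at their total mean rate over a horizon $T\ge T_0$, the least expected maximum virtual backlog has order $\Pi_T$. Periodic flows with random phases attain it. They have a m.b.c stochastic arrival curve with burst $C\Pi_\infty$ and a Gaussian bounding function, to which the calculus of \cite{Jiang} applies. For equal packets the burst can be as small as $\sqrt N$ or as large as $N$, depending on the additive structure of the rates.

The results have three limits. The constants have not been optimized and are too large for numerical dimensioning. We give no efficient algorithm for $\Pi_T$, although any partition with upper bounds on its dimensions yields a valid curve. Finally, the matching lower bounds concern service rates at or near the mean rate, in the ranges stated in Theorems \ref{t_low}, \ref{t_all} and \ref{t_spare}. The order of $M_r(T)$ for arbitrary periods at a fixed load below one remains open.

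\end{document}
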